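# The exact cost of shrinkage between the Lasso and Forward Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso and Forward Selection differ in how much they shrink the current fit before choosing the next variable, and the FLASH algorithm of Radchenko and James allows any amount in between. We ask how this amount affects the number of noise variables that enter the path. We introduce a scale free family of FLASH schedules, indexed by $\alpha\in(0,1)$, that runs from the Lasso end to the Forward Selection end. For a noiseless response with $S$ signal variables and a design with restricted isometry constant $\varepsilon\to0$, the worst case number of noise variables is asymptotically
$$\varepsilon^2S\big/\operatorname{AGM}(2\alpha,\,2-2\alpha)^2,$$
where AGM is the arithmetic–geometric mean. This cost is symmetric in the two ends, diverges at both, and is smallest exactly halfway between them. No schedule of any kind improves on the midpoint, while global and block FLASH are worse by an unbounded factor even when an oracle tunes them. We also give a nonasymptotic guarantee for the midpoint rule in generalized linear models with noise.

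## 1. Introduction

We begin with the linear model
$$\mathbf Y=X\beta+\mathbf e,\tag{1}$$
in which $X$ has $p$ centered columns of unit length and $\beta$ has $S$ nonzero entries. Path algorithms fit (1) by repeatedly adding the predictor most correlated with the residual. Forward Selection, also called orthogonal matching pursuit, computes that residual from a least squares fit. LARS [Efron et al. (2004)] and the Lasso [Tibshirani (1996)] compute it from a heavily shrunk fit.

Radchenko and James (2011) joined these methods into one algorithm, FLASH, with a shrinkage parameter $\delta_l\in[0,1]$ at each step $l$. They proposed two ways to set the parameters. Global FLASH uses a common value throughout, and block FLASH places a single Forward step among Lasso steps. Their simulations favor intermediate shrinkage. Their theorem shows that block FLASH can beat the Lasso when the pairwise correlations are of order $1/S$ and the coefficients split into large and small ones. It makes no comparison with Forward Selection. Zhang and Tibshirani (2024) study another interpolation between the same two methods.

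What does a given amount of shrinkage cost? We measure cost by the number of noise variables admitted before all the signal variables are found, under the restricted isometry condition of Candès and Tao (2005). Let $\varepsilon_m$ be the smallest number such that all Gram matrices of at most $m$ columns have their eigenvalues in $[1-\varepsilon_m,1+\varepsilon_m]$.

The published bounds that we know concern the Forward Selection end, and without noise they read as follows. Forward Selection makes no mistakes if $\varepsilon_{S+1}<(S+1)^{-1/2}$, which is sharp [Mo (2015)]. It finishes in $30S$ steps if $\varepsilon_{31S}\le1/3$ [Zhang (2011)], and in $\lceil2.8S\rceil$ steps under a much smaller constant [Wang and Shim (2016)]. For coefficients of equal magnitude and isometry constant $\varepsilon$, it needs $O(\varepsilon^{1/2}S)$ extra steps [Livshitz and Temlyakov (2014)].

Closest in spirit to our work is that of Liu and Barber (2020). They show that the best operators for iterative thresholding lie strictly between hard and soft thresholding. Their algorithms reselect the support at every iteration, and their criterion is the objective value.

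In this paper we compute the worst case cost, including its leading constant, along a continuum of FLASH schedules. For every interior point of the continuum it has order $\varepsilon^2S$, whatever the magnitudes of the coefficients. The constant is an elliptic integral with a unique minimum at the midpoint. The Lasso and Forward Selection both fail to attain this order.

Section 2 defines the schedules, states the main theorem and compares it with global and block FLASH. Section 3 treats generalized linear models, and Section 4 contains a discussion. All proofs are in the appendices.

## 2. Methodology

Write $K$ for the set of signal variables, $G=X^TX$, and $\mathbf c=X^T(\mathbf Y-X\hat\beta)$ for the current correlations. A variable that has not yet entered is called *waiting*. Throughout this section $\mathbf e=0$.

### 2.1. The FLASH algorithm

It is convenient to describe FLASH through its correlations. Each variable that has entered carries a *target* $w_j\ge0$, and the targets determine the fit in one of two ways.

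- In the *basic* version, $c_j=\sigma_jw_j$ for every entered $j$, where $\sigma_j$ is the sign of $c_j$ at entry.
- In the *modified* version, $\hat\beta$ minimizes $\frac12\|\mathbf Y-Xb\|^2+\sum_jw_j|b_j|$ over vectors $b$ supported on the entered variables.

The second version is the zero crossing modification of Radchenko and James: a variable whose coefficient hits zero stays out until its correlation returns to its target. Starting from $\hat\beta=0$, step $l$ proceeds as follows.

1. Enter the waiting variable with the largest absolute correlation, $\lambda_l$, and give it the target $\lambda_l$.
2. Multiply all targets by a factor $a$ that decreases from one. Let $a_L$, the *Lasso point*, be the first value at which a waiting absolute correlation reaches the largest target.
3. Stop at $a=(1-\delta_l)a_L$.

In the notation of the original paper, $a=1-\gamma$. Taking $\delta_l\equiv0$ gives LARS or the Lasso, and $\delta_l\equiv1$ gives Forward Selection. In step 2 we include the targets of variables whose coefficients are currently zero. Ties may be broken arbitrarily. All our results hold for both versions.

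### 2.2. A scale free family of schedules

Global FLASH removes the same share of the remaining shrinkage at each step, however much or little the correlations have fallen. We propose to tie the shrinkage to the fall in the correlations.

**Definition.** For $\alpha\in(0,1)$, the *power rule* ends step $l$ at the largest $a\in(0,1]$ for which some waiting variable satisfies
$$|c_j|\ge\lambda_l\,a^{1-\alpha}.\tag{2}$$
If there is no such $a$, the path runs to $a=0$ and ends.

The largest target during the step is $\lambda_la\le\lambda_la^{1-\alpha}$. Hence the rule stops at or beyond the Lasso point, and it is a FLASH schedule with $\delta_l=1-a/a_L$. Setting $\alpha=0$ in (2) gives the Lasso. As $\alpha\to1$, the step runs nearly to the least squares fit unless a correlation climbs back to about $\lambda_l$. For $\alpha=1/2$, finding the stopping point requires only quadratic equations in place of the linear ones in LARS.

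The path is naturally indexed by the *level* $\lambda=\lambda_la^{1-\alpha}$, which decreases to zero. At level $\lambda$ all absolute correlations are at most $\lambda$, and a variable that entered at level $\lambda_{(j)}$ has target
$$w_j=\lambda_{(j)}\big(\lambda/\lambda_{(j)}\big)^{1/(1-\alpha)}.\tag{3}$$
For an orthogonal design with $\mathbf z=X^T\mathbf Y$, this gives $\hat\beta_j=z_j\{1-(\lambda/|z_j|)^{1/(1-\alpha)}\}_+$. These are the thresholding functions of the Adaptive Lasso [Zou (2006)]. They run from soft to hard thresholding, with the garrote of Breiman (1995) at $\alpha=1/2$.

### 2.3. Theoretical arguments

Let $N$ be the number of noise variables that enter before the last signal variable. In the basic version, $S+N$ is the size of the first model on the path that contains $K$. In the modified version, $N$ also counts variables that later return to zero. For any rule that chooses the $\delta_l$'s, define its *cost* as
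$$\mathcal R_\varepsilon=\sup\frac{N}{\varepsilon^2S},$$
where the supremum is over all $S\ge1$, all designs with $\varepsilon_{2S}\le\varepsilon$, and all $\beta$ with $S$ nonzero entries. The following claim explains the normalization.

**Claim 1.** *For every $\varepsilon\in(0,1)$, every rule has $\mathcal R_\varepsilon\ge1$, even if it knows $\beta$.*

Recall that $\operatorname{AGM}(x,y)$ is the common limit obtained by repeatedly replacing $x$ and $y$ with their arithmetic and geometric means. Our main result gives the cost of each power rule.

**Theorem 1.** *Fix $\alpha\in(0,1)$. The cost of the power rule satisfies*
$$\lim_{\varepsilon\to0}\mathcal R_\varepsilon=R(\alpha):=\frac1{\operatorname{AGM}(2\alpha,\,2-2\alpha)^2}.\tag{4}$$
*Moreover, there is a constant $C_\alpha$ such that, for all $\varepsilon$ below a threshold depending only on $\alpha$, the condition $\varepsilon_{2S}\le\varepsilon$ implies*
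$$N\le R(\alpha)\,\varepsilon^2S\big/(1-C_\alpha\varepsilon)^2.\tag{5}$$

We have $\operatorname{AGM}(2\alpha,2-2\alpha)=\operatorname{AGM}(1,2\sqrt{\alpha(1-\alpha)})$. Therefore $R(\alpha)=R(1-\alpha)$, and $R$ increases strictly as $\alpha$ moves away from $1/2$. Its minimum is $R(1/2)=1$, which by Claim 1 no rule can improve. As $\alpha\to0$, $R(\alpha)\sim\pi^{-2}\log^2(1/\alpha)$. The table shows that the curve is fairly flat near its minimum.

| $\alpha$ or $1-\alpha$ | 0.5 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|
| $R(\alpha)$ | 1 | 1.15 | 1.61 | 3.70 |

The symmetry has a simple explanation. Put $\lambda=e^{-(1-\alpha)s}$ and view $s$ as time. Relative to the level, the unfitted part of a signal coefficient grows while the variable waits and decays after it enters. Up to a time shift and a small error, it traces the pulse
$$k(s)=\begin{cases}e^{(1-\alpha)s},&s\le0,\\ e^{-\alpha s},&s\ge0.\end{cases}\tag{6}$$
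A noise variable sees a linear combination of these pulses and enters if the combination ever reaches one. Near the Lasso end the pulses decay slowly, and near the Forward end they rise slowly. Reversing time exchanges the two situations.

The proof shows that $\sqrt{R(\alpha)}$ is the normalized $L_1$ norm of the Fourier transform of $k$. This quantity is familiar as the norm of a Toeplitz Schur multiplier [Bennett (1977)], and our extremal designs use that idea.

### 2.4. Global and block FLASH

Can the two original tunings match the power rules if their parameters are chosen well? Theorem 2 shows that they cannot, because a single response may need different amounts of shrinkage in different parts of its path.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, there exist $S$, a design with $\varepsilon_{2S}\le\varepsilon$ and a vector $\beta$ with $S$ nonzero entries, for which*
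$$N\ge c\log^2(1/\varepsilon)\,\varepsilon^2S.$$
*The bound holds simultaneously for global FLASH with every $\delta\in[0,1]$ and for block FLASH with every break point.*

Since one example serves for all parameter values, no method of tuning can help. The theorem covers LARS, the Lasso and Forward Selection. Together with Theorem 1, it shows that every power rule beats each of them in the worst case by a factor that diverges as $\varepsilon\to0$. The example is built on the Hilbert matrix, as in the classical proofs that the Menshov–Rademacher inequality is sharp [see Kashin and Saakyan (1989)].

## 3. Extending to generalized linear models

Now let $\ell$ be a concave, twice continuously differentiable log likelihood, and put $\mathbf c=\nabla\ell(\hat\beta)$. For a canonical link this is $X^T(\mathbf Y-\hat\mu)$. The algorithm of Section 2.1 and the rule (2) carry over, with $-\ell$ in place of the squared error. The resulting paths are curved, as in Park and Hastie (2007) and Radchenko and James (2011).

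The Fourier argument behind Theorem 1 needs a constant Hessian. At $\alpha=1/2$, however, an integration by parts takes its place. This allows a varying Hessian, a noisy response and a large $\varepsilon$.

**Theorem 3.** *Let $\beta$ have $S$ nonzero entries, and fix $m>S$, $\varepsilon\in[0,1)$ and $\phi>0$. Run the power rule with $\alpha=1/2$ down to level $\lambda>0$. Suppose that $\beta$ and the path lie in a convex set, at every $m$-sparse point of which all principal submatrices of $-\nabla^2\ell$ of order at most $m$ have their eigenvalues in $[\phi(1-\varepsilon),\phi(1+\varepsilon)]$. Define*
$$\rho=\frac{\varepsilon^2}{1-\varepsilon^2},\qquad \nu=\max_{|J|\le m}\|\nabla_J\ell(\beta)\|,\qquad Q=\Big(\sqrt{\rho S}+(1+\sqrt\rho)\frac\nu\lambda\Big)^2.$$
*If $Q<m-S$, then at most $Q$ noise variables have entered, and*
$$\|\hat\beta-\beta\|\le\frac{\lambda\sqrt m+\nu}{\phi(1-\varepsilon)}.$$

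When $\nu=0$ the requirement is $\varepsilon^2<1-S/m$. Cai and Zhang (2014) showed that this is the sharp condition for $L_1$ minimization in the linear model when $m\ge4S/3$. Here it applies to nonquadratic likelihoods.

In terms of the condition number $\kappa=(1+\varepsilon)/(1-\varepsilon)$, a path with $\nu=0$ uses at most $(\kappa+1)^2S/(4\kappa)$ variables. For general losses the best thresholding operator of Liu and Barber (2020) uses about $(2\kappa-1)S$, although their guarantee on the objective does not require $\nu$ to be small.

To see the effect of noise, take (1) with independent $N(0,\sigma^2)$ errors, $m=2S\le p$ and a fixed $\varepsilon<1/\sqrt2$. A union bound gives $\nu^2=O(\sigma^2S\log(ep/S))$ with high probability. Choosing $\lambda$ to be a large multiple of $\sigma\sqrt{\log(ep/S)}$ then yields a squared error of order $\sigma^2S\log(ep/S)$.

## 4. Discussion

Our results support the view that the best shrinkage lies strictly between the Lasso and Forward Selection. They also suggest how to parameterize it. The share of shrinkage removed at a step should depend on how far the correlations fall in that step, and the choice $\alpha=1/2$ needs no tuning of its own.

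These are worst case results, and we have not compared the rules by simulation. The limit in (4) is taken for fixed $\alpha$, so its symmetry does not imply that the two end methods have equal costs at a fixed $\varepsilon$. We do not claim that the logarithmic rate in Theorem 2 is sharp. It also remains open whether (4) holds for nonquadratic likelihoods when $\alpha\ne1/2$.

## Appendix A: The upper bound in Theorem 1

In this appendix $C$ denotes constants that depend only on $\alpha$. We may assume that at least one noise variable enters. Let $F$ consist of the first $q$ that do, where $q$ is the smaller of $S$ and their total number. We will bound $q$ by the right-hand side of (5). For small $\varepsilon$ that bound is below $S$, so $q$ is then the total number.

Deleting the columns outside $K\cup F$ does not change the path before the last member of $F$ has entered. We may therefore assume that these are the only columns, so that $\|G-I\|\le\varepsilon$.

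Put $\lambda=e^{-(1-\alpha)s}$ for $s\in\mathbb R$, with $\hat\beta=0$ before the first entry. Define
$$x(s)=(\beta-\hat\beta)/\lambda,\qquad v(s)=\mathbf c/\lambda=Gx(s),\qquad u=v-x=(G-I)x.$$
Since $\|v\|_\infty\le1$, the vector $x$ is bounded. A waiting signal variable has $x_j=\beta_j/\lambda$, so every signal variable eventually enters. Let $s_j$ be the entry time of variable $j$. By (3), its target divided by $\lambda$ is $k(s-s_j)$ for $s\ge s_j$.

The function $x$ is locally Lipschitz, and near $-\infty$ it is a multiple of $e^{(1-\alpha)s}$. On the last linear piece of the path, $\beta-\hat\beta$ is proportional to $e^{-s}$, so near $+\infty$ the function $x$ is a multiple of $e^{-\alpha s}$. Thus every coordinate of $x$ and $u$ has finite Sobolev norm $\|f\|_*^2=\int(f^2+f'^2)$. Recall that $\sup|f|\le\|f\|_*$.

**Lemma 1.** *For every $j$, $\|x_j-\sigma_jk(\cdot-s_j)\|_*\le C\|u_j\|_*$.*

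*Proof.* Drop the index $j$. By shifting time and changing the sign of the column, assume that $s_j=0$ and $v(0)=1$. Let $b(s)=\beta_j/\lambda=b_0e^{(1-\alpha)s}$. For $s\le0$ we have $x=b$, and so $b_0=1-u(0)$. Therefore
$$x-k=-u(0)k\quad(s\le0),\qquad x-k=(v-k)-u\quad(s\ge0).$$
In the basic version $v=k$ for $s\ge0$, which proves the lemma.

In the modified version $\hat\beta_j/\lambda=b+u-v$. The optimality conditions then say that, for $s\ge0$, $v$ is the projection of $b+u$ onto $[-k,k]$. So $v=k$ outside the set $I=\{s>0:b+u<k\}$.

On $I$, either $v=-k$, or $v=b+u$ and $|b'|\le|b|\le k+|u|$. Hence, almost everywhere on $I$,
$$|v-k|\le2k,\qquad|v'-k'|\le2k+|u|+|u'|.$$
It remains to show that $\int_Ik^2\le C\|u\|_*^2$. If $|u(0)|\ge1/2$, this follows from $\int_0^\infty k^2=1/(2\alpha)$. Otherwise $b_0\ge1/2$. For $s\in I$ we have $b(s)+u(s)<1=b_0+u(0)$, and hence
$$(1-\alpha)s/2\le b(s)-b_0<u(0)-u(s)\le\sqrt s\,\|u\|_*.$$
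Thus $I\subset(0,\,4\|u\|_*^2/(1-\alpha)^2]$, and the bound follows from $k\le1$. ∎

We now pass to an equivalent norm adapted to the pulse. Its Fourier transform is $\hat k(\omega)=\{(\alpha+i\omega)(1-\alpha-i\omega)\}^{-1}$. Set
$$W(\omega)=\frac1{|\hat k(\omega)|}=\sqrt{(\alpha^2+\omega^2)((1-\alpha)^2+\omega^2)},\qquad\|f\|_W^2=\frac1{2\pi}\int|\hat f|^2W.$$
Because $\alpha(1-\alpha)(1+\omega^2)\le W\le1+\omega^2$, Lemma 1 also holds for $\|\cdot\|_W$.

Gauss's formula states that
$$\int_0^\infty\frac{d\omega}{\sqrt{(y^2+\omega^2)(z^2+\omega^2)}}=\frac{\pi}{2\operatorname{AGM}(y,z)}$$
for $y,z>0$ [Borwein and Borwein (1987)]. It gives
$$M:=\frac1{2\pi}\int|\hat k|=\frac1{2\operatorname{AGM}(\alpha,1-\alpha)}=\sqrt{R(\alpha)}.\tag{7}$$
Directly from the definition, and from Fourier inversion with the Cauchy–Schwarz inequality, we obtain
$$\|k\|_W^2=M,\qquad\sup_s|f(s)|^2\le M\|f\|_W^2.$$

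Write $\mathsf U^2=\sum_j\|u_j\|_W^2$ and $\mathsf X^2=\sum_j\|x_j\|_W^2$. Since $\hat u(\omega)=(G-I)\hat x(\omega)$ at every frequency, $\mathsf U\le\varepsilon\mathsf X$.

A noise variable has $x_j(s_j)=0$, so $|u_j(s_j)|=1$ and $M\|u_j\|_W^2\ge1$. Summing over $F$ gives $q\le M\mathsf U^2$.

By Lemma 1, $\|x_j\|_W\le\sqrt M+C\|u_j\|_W$ for all $j$. For a noise variable we may replace $\sqrt M$ here by the larger quantity $M\|u_j\|_W$. Minkowski's inequality now gives $\mathsf X\le\sqrt{MS}+C_\alpha\mathsf U$ with $C_\alpha=M+C$. Consequently
$$\mathsf U\le\frac{\varepsilon\sqrt{MS}}{1-C_\alpha\varepsilon},\qquad q\le\frac{M^2\varepsilon^2S}{(1-C_\alpha\varepsilon)^2},$$
which is (5). ∎

## Appendix B: Claim 1 and the lower bound in Theorem 1

All our examples have Gram matrices of the form
$$G=\begin{pmatrix}I&B\\B^T&I\end{pmatrix},\qquad\|B\|\le\varepsilon<1,$$
with the signal variables listed first. Such a matrix has its eigenvalues in $[1-\varepsilon,1+\varepsilon]$, and it is the Gram matrix of centered unit vectors in $\mathbb R^{p+1}$. Write $h=\beta-\hat\beta$, so that $\mathbf c=Gh$.

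*Proof of Claim 1.* Take $1\le q<\varepsilon^2S$ noise variables. Let every entry of $B$ equal $\varepsilon/\sqrt{Sq}$, and let every signal coefficient equal one. Until a signal variable enters, each waiting noise variable has correlation $c_0=\varepsilon\sqrt{S/q}>1$, and each entered one has its coefficient in $[0,c_0]$. The signal correlations therefore stay in $[1-\varepsilon^2,1]$, and all $q$ noise variables enter first. Now take $q=\lceil\varepsilon^2S\rceil-1$ and let $S\to\infty$. ∎

The remaining examples have $L$ groups of $d$ signal variables, together with $L$ noise variables. Let $(\psi_n)$ be a real sequence for which the $L\times L$ matrix $(\psi_{f-i})$ has norm at most one. For a signal variable $j$ in group $i$ and a noise variable $f$, set
$$B_{jf}=\varepsilon\psi_{f-i}/\sqrt d.$$
Then $\|B\|\le\varepsilon$. Let $\bar h_i$ be the average of $h$ over group $i$. A waiting noise variable has correlation
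$$c_f=\varepsilon\sqrt d\sum_i\psi_{f-i}\bar h_i.\tag{8}$$
Define $D=\max\{2,\ \varepsilon\sqrt d\sum_{|n|<L}|\psi_n|\}$ and $\eta=3D^2/d$.

**Lemma 2.** *Suppose that $\eta\le1$.*

(a) *Every signal variable satisfies $|c_j-h_j|\le\eta\|\mathbf c\|_\infty$.*

(b) *If $g$ is the correlation vector of the least squares fit on a set $A$ containing the support of $\hat\beta$, then $\|g\|_\infty\le2D\|\mathbf c\|_\infty$.*

*Proof.* All norms in this proof are maximum norms, and $F$ denotes the set of all noise variables. The absolute row sums of $B$ are at most $D/d$, and its absolute column sums are at most $D$. Hence
$$\|h_F\|\le\|\mathbf c\|+D\|h_K\|,\qquad\|h_K\|\le\|\mathbf c\|+(D/d)\|h_F\|.$$
Since $D^2/d\le1/3$, these give $\|h_F\|\le3D\|\mathbf c\|$. Part (a) follows because $\mathbf c_K-h_K=Bh_F$.

For (b), let $h^\circ$ be the coefficient error of the least squares fit, so that $g=Gh^\circ$. For each noise variable, one of $h^\circ_f$ and $g_f$ vanishes, so both are at most $D\|h_K^\circ\|$ in absolute value. For each signal variable it follows that $|g_j-h_j^\circ|\le\|h_K^\circ\|/3$. Thus $\|g\|\le D\|h^\circ_K\|$.

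As $g_A=0$, a nonzero $h_K^\circ$ must attain its norm outside $A$. There $h_j^\circ=\beta_j=h_j$, so (a) gives $\|h_K^\circ\|\le2\|\mathbf c\|$. ∎

*Proof of the lower bound in Theorem 1.* Fix $0<M'<M$. We first choose $\psi$. For $\Delta>0$ let $\chi(\theta)=\sum_nk(n\Delta)e^{-in\theta}$. As $\Delta\to0$, the Riemann sums $\Delta\chi(\Delta\omega)$ converge to $\hat k(\omega)$. By Fatou's lemma and (7), we can fix $\Delta$ such that
$$\frac1{2\pi}\int_{-\pi}^\pi|\chi|>M'.$$
The function $\chi/|\chi|$, taken as zero where $\chi$ vanishes, has real Fourier coefficients. Its Fejér means have modulus at most one and converge to it in $L_2$. By Parseval's identity, the coefficients $\psi_n$ of a sufficiently late Fejér mean satisfy
$$\sum_n\psi_nk(n\Delta)>M'.\tag{9}$$
They vanish for $|n|>H$, for some $H\ge1$, and all their Toeplitz matrices have norm at most one.

Take $d=\lceil(\varepsilon M')^{-2}\rceil$, and give group $i$ the coefficient $e^{-(1-\alpha)i\Delta}$. As $\varepsilon\to0$, $D$ stays bounded and $\eta=O(\varepsilon^2)$. These bounds, and those below, are uniform in $L$.

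We use the notation of Appendix A. Let $j$ belong to group $i$, so that $b(s)=\beta_j/\lambda=e^{(1-\alpha)(s-i\Delta)}$. Lemma 2(a) gives $|u_j|\le\eta$ at all times. Before entry $x_j=b$. At entry $|b+u_j|=1$, so $\sigma_j=1$, $|b(s_j)-1|\le\eta$ and $s_j=i\Delta+O(\eta)$.

After entry $b+u_j\ge1-2\eta$, and so in either version $|v_j(s)-k(s-s_j)|\le2\eta$. Since $k$ is Lipschitz, we conclude that
$$x_j(s)=k(s-i\Delta)+O(\eta)\quad\text{uniformly in }s.$$

Suppose that a noise variable $f$ with $H<f\le L-H$ is still waiting at time $f\Delta$. By (8) and (9), for small $\varepsilon$,
$$v_f(f\Delta)=\varepsilon\sqrt d\Big\{\sum_n\psi_nk(n\Delta)+O(\eta)\Big\}>1.$$
This is impossible. Hence all these variables enter by time $(L-1)\Delta$, which is before group $L$ does.

We have shown that $N\ge L-2H$, while $S=Ld$. Letting $L\to\infty$ gives $\mathcal R_\varepsilon\ge1/(d\varepsilon^2)$, which tends to $M'^2$ as $\varepsilon\to0$. Letting $M'\uparrow M$ and using (5) and (7) completes the proof of (4). ∎

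## Appendix C: Proof of Theorem 2

Let $L=\lfloor1/\varepsilon\rfloor$ and $d=\lceil(16\pi/(\varepsilon\log L))^2\rceil$. We use the design of Appendix B with $2L$ groups, taking $\psi_0=0$ and $\psi_n=1/(\pi n)$ otherwise. Hilbert's inequality says that the matrix $(\psi_{f-i})$ has norm at most one. As $\varepsilon\to0$ we have $D=O(1)$, $L\eta\to0$ and $L/d\to0$. Equation (8) becomes
$$c_f=\frac{16+o(1)}{\log L}\sum_{i\ne f}\frac{\bar h_i}{f-i}.\tag{10}$$

Give group $i$ the coefficient
$$b_i=2-i/L\quad(i\le L),\qquad b_i=2^{L-i}\quad(i>L).$$
Thus the first half of the signal is nearly flat and the second half decays quickly. Since $\varepsilon^2S=O(L/\log^2L)$, it suffices to show that $N\ge\lfloor L/2\rfloor$. Put $\delta^*=1/(dL^{1/4})$.

**Case 1: global FLASH with $\delta\ge\delta^*$.** Let $\Gamma$ be the maximum of $\|\mathbf c\|_\infty$ along the path. An entered variable's absolute correlation never exceeds its value at entry, so it suffices to bound the correlations of waiting variables.

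Lemma 2(a) gives $|c_j|\le2+\eta\Gamma$ for the signal variables, and then $|h_j|\le2+2\eta\Gamma$. By (8), the noise correlations are at most $D(2+2\eta\Gamma)$. Hence $\Gamma=O(1)$, and $c_j=h_j+O(\eta)$ for every signal variable at all times.

The gaps $1/L$ dominate $\eta$, so groups $1,\dots,L$ enter in order, ahead of the remaining groups. Each of their members enters with correlation at most 3.

Fix $f\le L/2$ and consider the moment when the first member of group $f$ enters. For $i>f$ we have $\bar h_i=b_i$, and so
$$\sum_{i>f}\frac{\bar h_i}{i-f}\ge\log(L/2).$$
For $i<f$, each target in group $i$ has passed through at least $d(f-i-1)$ steps, each of which multiplied it by at most $1-\delta^*$. Therefore $|\bar h_i|\le3\exp\{-(f-i-1)/L^{1/4}\}+O(\eta)$, and
$$\sum_{i<f}\frac{|\bar h_i|}{f-i}\le\tfrac34\log L+O(1).$$
If noise variable $f$ were waiting, (10) would give $|c_f|\ge4-o(1)$. This exceeds the correlation of the entering variable, a contradiction. Thus $N\ge\lfloor L/2\rfloor$.

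**Case 2: global FLASH with $\delta<\delta^*$, or block FLASH.** Let $\Lambda$ be the larger of $\|\mathbf c\|_\infty$ and the largest target. It does not jump when a variable enters. Along any stretch without a Forward step, let $t$ be the reciprocal of the accumulated factor that has multiplied the targets. Then $tw_j$ is constant for each entered variable.

Consider a step with $\delta_l<\delta^*$. Up to the Lasso point, $\Lambda$ equals the largest target, so $t\Lambda$ is constant. After that point, $t$ increases by a factor of $1+O(\delta^*)$.

On each linear piece of the path, the residual is the least squares residual for the active set plus a vector proportional to $1/t$. Hence $d(t\mathbf c)/dt=g$, and Lemma 2(b) gives $\|g\|_\infty\le2D\Lambda$. It follows that the step changes each $tc_j$, after the Lasso point, by at most $O(\delta^*)t\Lambda$. This has two consequences.

(i) The step multiplies $t\Lambda$ by at most $1+O(\delta^*)$.

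(ii) The next variable enters with absolute correlation $(1-o(1))\Lambda$, because the variable that triggered the Lasso point still has a correlation of this size.

Statement (ii) also holds at the first entry and after a Forward step, when no positive target is present.

By (ii) and Lemma 2(a), a member of group $i$ enters with positive correlation, at a moment when $\Lambda=(1+o(1))b_i$. At that moment, any signal variable with $\beta_j\ge2b_i$ satisfies $h_j\le(1+\eta)\Lambda<\beta_j$. Its fitted coefficient is therefore positive. So it has already entered, and in either version $c_j=w_j\ge0$. In particular, groups $L+1,\dots,2L$ enter in order, after all the earlier groups.

Let $H=\lfloor L^{1/8}\rfloor$ and fix $f$ with $L+H<f\le2L$. Consider the stretch from the first entry in group $f-H$ to the first entry in group $f$. It has at most $Hd+2L$ steps. If it contains no Forward step, then by (i) the quantity $t\Lambda$ grows by a factor of at most $1+o(1)$ over any part of it. At the end of the stretch, (ii) and Lemma 2(a) then give
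$$\begin{aligned}\bar h_i&\ge(1-o(1))\Lambda&&(f-H\le i<f),\\ \bar h_i&\ge-\eta\Lambda&&(i<f-H),\\ \bar h_i&=b_i\le2^{f-i+1}\Lambda&&(i>f).\end{aligned}$$
The sum in (10) is thus at least $(1/8-o(1))\Lambda\log L$. If noise variable $f$ were waiting, we would have $c_f\ge(2-o(1))\Lambda>\Lambda$, which is impossible.

A single Forward step lies in at most $H+1$ of these stretches. Hence $N\ge L-2H-1\ge L/2$. ∎

## Appendix D: Proof of Theorem 3

Let $F$ consist of the first $q$ noise variables to enter, where $q$ is the smaller of $m-S$ and their total number. We show that $q\le Q$. Since $Q<m-S$, this also shows that $q$ is the total number. We may assume $q\ge1$.

Index the path by $t$, with the level equal to $t^{-1/2}$. Let $T\le\lambda^{-2}$ be the time at which the last member of $F$ enters. On $[0,T]$ the fit is supported on $J=K\cup F$, and all vectors below are restricted to $J$. Strong concavity makes the fit a Lipschitz function of the targets, so it is Lipschitz in $t$. If variable $j$ enters at time $t_j$, then (3) gives $tw_j=\sqrt{t_j}$ from that time on.

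Put $\zeta=\nabla\ell(\beta)$, $h=\beta-\hat\beta$ and $r=\mathbf c-\zeta-\phi h$. We have $\mathbf c-\zeta=\bar{\mathcal H}h$ and $\mathbf c'=\mathcal Hh'$. Here $\mathcal H$ is $-\nabla^2\ell$ at $\hat\beta$, and $\bar{\mathcal H}$ is its average over the segment from $\hat\beta$ to $\beta$. Therefore
$$\|r\|\le\varepsilon\phi\|h\|,\qquad\|r'\|\le\varepsilon\phi\|h'\|.$$
Every Lipschitz function $y$ satisfies
$$\int_0^T\|(ty)'\|^2dt=T\|y(T)\|^2+\int_0^Tt^2\|y'\|^2dt.$$
Apply this identity to $r$ and to $\phi h$. Writing $g=(t\mathbf c)'$ and $\theta=(t\phi h)'$, we obtain
$$\sum_{j\in J}E_j\le0,\qquad E_j=\int_0^T\big\{(g_j-\zeta_j-\theta_j)^2-\varepsilon^2\theta_j^2\big\}dt.\tag{11}$$

We bound each $E_j$ from below, using the elementary inequality
$$(z-\theta)^2-\varepsilon^2\theta^2\ge-\rho z^2.\tag{12}$$
Let $I_j=\{t\le T:\hat\beta_j=0\}$, with length $\tau_j>0$, and put $\xi_j=|\zeta_j|\sqrt T$. Almost everywhere on $I_j$ we have $\theta_j=\phi\beta_j$. Off $I_j$, the function $tc_j$ is locally constant, so $g_j=0$, and by (12) the integrand is at least $-\rho\zeta_j^2$.

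*Signal variables.* We have $\int_{I_j}g_j=Tc_j(T)$. Also $|Tc_j(T)|\le\sqrt{\min(t_j,T)}\le\sqrt{\tau_j}$. So the mean of $g_j$ over $I_j$ is $z_j/\sqrt{\tau_j}$ for some $|z_j|\le1$. Jensen's inequality and (12) give
$$E_j\ge-\rho(z_j-\zeta_j\sqrt{\tau_j})^2-\rho\zeta_j^2(T-\tau_j)\ge-\rho(1+\xi_j)^2.$$

*Noise variables.* On $I_j$ the integrand is $(g_j-\zeta_j)^2\ge0$. Since $|\int_0^{t_j}g_j|=\sqrt{t_j}$, the Cauchy–Schwarz inequality shows that the interval $[0,t_j]$ contributes at least $(1-\xi_j)_+^2$. Hence
$$E_j\ge(1-\xi_j)_+^2-\rho\xi_j^2.$$

Substituting these bounds into (11) yields
$$\sum_{j\in F}(1-\xi_j)_+^2\le\rho\Big\{\sum_{j\in K}(1+\xi_j)^2+\sum_{j\in F}\xi_j^2\Big\}.$$
Take square roots, and use the triangle inequality with $\|\xi\|\le\nu/\lambda$. This gives
$$\sqrt q-\nu/\lambda\le\sqrt\rho\,(\sqrt S+\nu/\lambda),$$
that is, $q\le Q$.

Finally, the fit at level $\lambda$ is supported on $K\cup F$, a set of at most $m$ variables. On that set $\bar{\mathcal H}h=\mathbf c-\zeta$ and $\|\mathbf c\|_\infty\le\lambda$, so $\phi(1-\varepsilon)\|h\|\le\lambda\sqrt m+\nu$. ∎

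## References

Bennett, G. (1977). Schur multipliers. *Duke Math. J.* **44** 603–639.

Borwein, J. M. and Borwein, P. B. (1987). *Pi and the AGM*. Wiley, New York.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37** 373–384.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* **60** 122–132.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51** 4203–4215.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32** 407–499.

Kashin, B. S. and Saakyan, A. A. (1989). *Orthogonal Series*. Amer. Math. Soc., Providence, RI.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference* **9**. arXiv:1804.08841.

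Livshitz, E. and Temlyakov, V. (2014). Sparse approximation and recovery by greedy algorithms. *IEEE Trans. Inform. Theory* **60**. arXiv:1303.3595.

Mo, Q. (2015). A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.

Park, M. Y. and Hastie, T. (2007). $L_1$-regularization path algorithm for generalized linear models. *J. Roy. Statist. Soc. Ser. B* **69** 659–677.

Radchenko, P. and James, G. M. (2011). Improved variable selection with Forward-Lasso adaptive shrinkage. *Ann. Appl. Statist.* **5** 427–448.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

Wang, J. and Shim, B. (2016). Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Trans. Signal Process.* **64**. arXiv:1211.4293.

Zhang, I. and Tibshirani, R. (2024). Adaptive forward stepwise regression. arXiv:2411.12294.

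Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* **57** 6215–6221.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
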